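\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ap}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nxt}{next}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal termination bounds from transition invariants\\ of $H$-height below $\eps_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A transition invariant of a program is a relation which holds between any two accessible states joined by a non-empty run. By the Termination Theorem of Podelski and Rybalchenko \cite{PR}, a program terminates exactly when it has a transition invariant $R_1\cup\dots\cup R_k$ with each $R_i$ well-founded. Berardi, Oliva and Steila \cite{BOS} asked how long such a program may run. Their main theorem gives a primitive recursive bound when the $R_i$ have height $\omega$ and all the data, the heights included, are primitive recursive.

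Their proof goes through a property weaker than well-foundedness. For a relation $R$, let $H(R)$ be the tree of all finite sequences $\ap{x_1,\dots,x_n}$ such that $x_b\,R\,x_a$ whenever $a<b$.

\begin{center}
\emph{An $H$-rank of height $\alpha$ for $R$ is a map $r$ from $H(R)$ to the ordinals\\ such that $r(\ap{})=\alpha$ and $r(s*y)<r(s)$ whenever $s*y\in H(R)$.}
\end{center}

Here $s*y$ is $s$ followed by $y$. If $R$ has an $H$-rank then it is \emph{$H$-well-founded}, and its \emph{$H$-height} is the least possible $\alpha$. A well-founded relation of height $\alpha$ has an $H$-rank of height $\alpha$, given by the height of the last element of the sequence. An $H$-well-founded relation, on the other hand, may have infinite descending chains and even cycles. The $H$-closure Theorem of Berardi and Steila \cite{BS} says that finite unions preserve $H$-well-foundedness, so these relations are enough for proving termination.

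What does such a proof tell us about the running time, if we know $H$-ranks of heights $\alpha_1,\dots,\alpha_k$ for the $k$ relations? We answer this for all heights below $\eps_0$. Let $\omega^{\xi_i}\cdot m_i$ be the leading term of $\alpha_i$, and let $\xi$ be the natural sum $\xi_1\oplus\dots\oplus\xi_k$. We write $h^\alpha$ for the Hardy functions, $F_\alpha=h^{\omega^\alpha}$ for the fast-growing functions and $\FF_\gamma$ for the extended Grzegorczyk classes. We prove the following.

\begin{enumerate}
\item For arbitrary ordinals $\alpha_i$, the greatest possible $H$-height of the union is an ordinal $\rho=\rho(\alpha_1,\dots,\alpha_k)$ found by a finite search in the Cantor normal forms of the $\alpha_i$. If $\alpha_i=\omega^{\xi_i}\cdot m_i$ for all $i$, then $\rho=\omega^\xi\cdot q$, where $q+1$ is the Ramsey number of $(m_1+1,\dots,m_k+1)$. For $\alpha_i<\eps_0$, an $H$-rank of height $\rho$ for the union is computed from the given relations and ranks by an elementary procedure (Proposition~\ref{values}, Theorems~\ref{closure} and~\ref{cover}).

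\item Let $2\le\gamma<\eps_0$ and $0<\alpha_i<\eps_0$. Assume that the relations, their $H$-ranks, and a bound for the next state in terms of the current one are all in $\FF_\gamma$. The program may be nondeterministic. Then the length and the states of every computation from $x$ are bounded by
\[
h^{\omega^\gamma\cdot\rho}(g(x))\qquad\text{for some } g\in\FF_\gamma ,
\]
a function in $\FF_{\gamma+\xi}$ (Theorem~\ref{main}).

\item If some $\alpha_i$ is infinite, then for every $g\in\FF_\gamma$ the states of some deterministic program of this kind reach that bound. For $\xi\ge1$, the functions computed by such deterministic programs, with heights $\alpha_i<\omega^{\xi_i+1}$, are exactly those in $\FF_{\gamma+\xi}$ (Theorems~\ref{lower} and~\ref{classes}).
\end{enumerate}

The main theorem of \cite{BOS} is the case in which $\gamma$ is finite, the program is deterministic and the relations are well-founded of height $\omega$. For larger heights, \cite{BOS} states the bound $2^{\alpha_1\oplus\dots\oplus\alpha_k}$ on the $H$-height of a union of well-founded relations. For two relations of height $\omega^\omega$ this is $\omega^{\omega^\omega\cdot2}$, while $\rho=\omega^{\omega\cdot2}$. With primitive recursive data, the two ordinals lead to the levels $\omega^\omega\cdot 2$ and $\omega\cdot2$ of the hierarchy.

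For \emph{well-founded} relations, sharper results than those of \cite{BOS} are known. Blass and Gurevich \cite{BG} showed that the natural product of the heights is the optimal ordinal. Figueira, Figueira, Schmitz and Schnoebelen \cite{FFSS} found the exact level of the running time for height $\omega$, and Schmitz \cite{Sch14} treated a single ranking function below $\eps_0$. These arguments assign to each state one ordinal for each relation, and an $H$-rank provides no such assignment. The answer is different too: for two relations of height $\omega\cdot2$ the natural product is $\omega^2\cdot4$, while $\rho=\omega^2\cdot5$.

For \emph{$H$-well-founded} relations, Steila and Yokoyama \cite{SY} obtained termination bounds in the case of $H$-height $\omega$. Heights below $\omega^\omega$ correspond to Ramsey's Theorem for $\omega^n$-large sets, studied by Patey and Yokoyama \cite{PY} and by Ko{\l}odziejczyk and Yokoyama \cite{KY}. Recently Le Hou\'erou and Patey \cite{LP} proved that every $k$-coloring of the pairs of an $\omega^{kn+3}$-large set, with minimum at least $18$, has an $\omega^n$-large homogeneous set. The mere existence of a primitive recursive bound for $H$-heights below $\omega^\omega$ can be derived from these works, and we do not claim it. From $\omega^\omega$ on, the published effective bounds we know of, such as those of Bigorajska and Kotlarski \cite{BK}, are exponential in the ordinal.

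Ordinal Ramsey numbers defined by heights of trees, like our $\rho$, were introduced and estimated by K\v{r}\'{\i}\v{z} and Thomas \cite{KT}. The leading exponent $\xi$ of $\rho$ can be deduced from a theorem of Causey and Doebele \cite[Theorems 1.2 and 1.3]{CD}, whose proof selects subtrees by transfinite induction and does not compute a rank. What we add is the exact value for all ordinals, an elementary rank attaining it, and the resulting optimal termination bounds up to $\eps_0$.

The proof has three steps. First we describe the possible futures of a computation by finite colored graphs labelled with ordinals, which we call diagrams. We show that among the diagrams compatible with given ranks there is one of greatest value, and we bound its size. Next we show that this greatest value decreases at each step of the computation, and we deduce the main theorem. Finally we turn a diagram of greatest value into a program, which proves that the bounds are optimal.

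\section{The ordinal value of colored diagrams}

Fix $k\ge1$. The numbers $i\in[1,k]$ are called \emph{colors}. We write Cantor normal forms with repetitions,
\[
\beta=\omega^{b_1}+\dots+\omega^{b_m},\qquad b_1\ge\dots\ge b_m .
\]
The $b_j$ are the \emph{exponents} of $\beta$ and $m$ is its \emph{length}. If $\beta>0$, then $\deg\beta=b_1$. The natural sum $\oplus$ merges normal forms, and it is strictly increasing in each argument \cite{Car}. We use two standard facts.

\begin{itemize}
\item[(O1)] In a finite sum of powers of $\omega$, a term may be deleted without changing the sum if some later term has a greater exponent.
\item[(O2)] If $\sigma\le\beta$, there is a unique $\delta$ with $\sigma+\delta=\beta$. The normal form of $\delta$ is a final segment of that of $\beta$.
\end{itemize}

Finite sequences, finite sets and ordinals below $\eps_0$ are coded by natural numbers in a standard way. The usual operations on them are then elementary, and the code of a sequence is at least as large as its entries.

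\subsection{From diagrams to the ordinals}

\begin{definition}
Let $X$ be a finite set. A \emph{diagram} $D$ over $X$ consists of:
\begin{itemize}
\item a finite linearly ordered set $V$ of \emph{vertices}, disjoint from $X$;
\item a color $c(u,v)=c(v,u)$ for any two distinct vertices, and a color $c(x,v)$ for each $x\in X$ and $v\in V$;
\item ordinals $e_1(v),\dots,e_k(v)$ for each vertex $v$.
\end{itemize}
The \emph{weight} of $v$ is $w(v)=e_1(v)\oplus\dots\oplus e_k(v)$. For $A\subseteq V$ we put
\[
\sigma_i(A)=\sum_{v\in A}\omega^{e_i(v)},\qquad |D|=\sum_{v\in V}\omega^{w(v)},
\]
where the sums follow the order of $V$. We call $|D|$ the \emph{value} of $D$. The set $A$ is an \emph{$i$-clique} if any two of its vertices are joined by color $i$. It is an \emph{$i$-clique over} $S\subseteq X$ if moreover $c(x,v)=i$ for all $x\in S$ and $v\in A$.
\end{definition}

The set $X$ stands for the part of a computation already seen. A vertex $v$ stands for a future stretch of height $\omega^{w(v)}$, in which the $i$-th rank spends $\omega^{e_i(v)}$. A descending sequence uses up an ordinal sum from the right, so the last vertex is the nearest in time.

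\begin{definition}
A \emph{budget} over $X$ is a finite set $B$ of triples $(i,S,\beta)$, with $i$ a color, $S\subseteq X$ and $\beta$ an ordinal, which contains a triple of the form $(i,\emptyset,\beta)$ for each $i$. A diagram over $X$ \emph{fits} $B$ if
\[
\sigma_i(A)\le\beta\quad\text{whenever } (i,S,\beta)\in B \text{ and $A$ is an $i$-clique over $S$.}
\]
\end{definition}

The empty diagram fits every budget, and deleting vertices preserves fitting. In general, diagrams of arbitrarily large size fit a given budget. We have to prove that their values nevertheless have a maximum.

\subsection{Tight diagrams}

\begin{definition}
Let $D$ fit $B$, let $v$ be a vertex and let $i$ be a color. An \emph{$i$-witness} for $v$ is a triple $(i,S,\beta)\in B$ together with a set $A$ of vertices, all of weight greater than $w(v)$, such that $A\cup\{v\}$ is an $i$-clique over $S$ and
\begin{equation}\label{wit}
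\beta<\sigma_i(A)+\omega^{e_i(v)+1}.
\end{equation}
The diagram is \emph{tight} for $B$ if it fits $B$, its weights are non-increasing along $V$, and every vertex has an $i$-witness for every color $i$.
\end{definition}

Thus a witness shows that $e_i(v)$ cannot be raised, even after discarding all the other vertices of weight at most $w(v)$.

\begin{lemma}\label{dominate}
If $D$ fits $B$, there is a diagram $D'$ tight for $B$ with $|D'|\ge|D|$.
\end{lemma}

\begin{proof}
Let $E$ be the finite set of exponents of the ordinals occurring in $B$. Define the \emph{cost} of a diagram as the number of its vertices plus the number of triples $(v,i,e)$ with $e\in E$ and $e>e_i(v)$. Among the diagrams which fit $B$ and have value at least $|D|$, let $D'$ have least cost. Its weights are non-increasing, since otherwise we could delete a vertex by (O1).

Suppose that a vertex $v$ of $D'$ has no $i$-witness. Let $V_0$ be the set of vertices of weight greater than $w(v)$. It is an initial segment of the vertices and it precedes $v$. Consider all choices of $(i,S,\beta)\in B$ and $A\subseteq V_0$ such that $A\cup\{v\}$ is an $i$-clique over $S$. There is at least one, with $S=A=\emptyset$. For each choice \eqref{wit} fails, hence $\beta=\sigma_i(A)+\delta$ with $\delta\ge\omega^{e_i(v)+1}$. Let $e$ be the least of the ordinals $\deg\delta$ obtained in this way. Then $e>e_i(v)$, and $e\in E$ by (O2).

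Let $D''$ be obtained by keeping only $V_0\cup\{v\}$ and replacing $e_i(v)$ with $e$. The only clique sums that change are those of the form $\sigma_i(A\cup\{v\})$. They become $\sigma_i(A)+\omega^e$, which is at most $\beta$ for each of the choices above. So $D''$ fits $B$. In $D'$ the vertices outside $V_0$ contribute less than $\omega^{w(v)+1}$ to the value, while in $D''$ the vertex $v$ contributes at least that much. Therefore $|D''|>|D'|$. But $D''$ has smaller cost than $D'$, a contradiction.
\end{proof}

\begin{lemma}\label{size}
Let $B$ have $b$ triples, whose ordinals have length at most $m$, with $m\ge1$. Let $D$ be tight for $B$. Then:
\begin{enumerate}
\item each $e_i(v)$ is an exponent of $\beta$ for some $(i,S,\beta)\in B$;
\item $D$ has fewer than $L^{(km+1)^{W}}$ vertices, where $L=2(k+1)b$ and $W=(bm)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $v$ and $i$ choose an $i$-witness $(i,S,\beta),A$ with $A$ of least size, and write $e=e_i(v)$. The ordinals $e_i(u)$, for $u\in A$, are non-increasing and greater than $e$. Otherwise, by (O1), we could delete a vertex from $A$ without changing the right-hand side of \eqref{wit}. Since $A$ precedes $v$ and $D$ fits $B$, we have $\sigma_i(A)+\omega^e\le\beta$. Together with \eqref{wit} this gives
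\[
\beta=\sigma_i(A)+\delta,\qquad \omega^e\le\delta<\omega^{e+1}.
\]
Hence the normal form of $\beta$ consists of one term for each vertex of $A$, followed by the normal form of $\delta$, which begins with $\omega^e$. This proves the first claim. It also shows that $A$ has fewer than $m$ elements, that $\delta\le\omega^e\cdot m$, and that the witness determines $e$.

Consider a set of vertices for which we chose the same $k$ witnesses. It cannot contain an $i$-clique $C$ of size $m+1$. Indeed, if $(i,S,\beta),A$ is the common $i$-witness, then $A\cup C$ would be an $i$-clique over $S$, with $A$ preceding $C$ and
\[
\sigma_i(A\cup C)=\sigma_i(A)+\omega^e\cdot(m+1)>\beta .
\]
By the usual bound in the finite Ramsey Theorem, such a set has at most $(k+1)^{km}$ elements.

By the first claim, at most $W$ different weights occur. Let $n_j$ be the number of vertices having one of the $j$ greatest weights, so $n_0=0$. For a vertex of the next weight, the set $A$ in each chosen witness consists of fewer than $m$ of these $n_j$ vertices. So there are at most $b\,(n_j+1)^{m-1}$ possibilities for each witness, and
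\[
n_{j+1}+1\le(n_j+1)+(k+1)^{km}\,b^k\,(n_j+1)^{k(m-1)}\le\bigl(L(n_j+1)\bigr)^{km}.
\]
By induction $L(n_j+1)\le L^{(km+1)^j}$, and the second claim follows.
\end{proof}

\begin{proposition}\label{max}
For every budget $B$, the values of the diagrams fitting $B$ have a maximum $\rho(B)$, attained by a tight diagram. On budgets whose ordinals are below $\eps_0$, the map $B\mapsto\rho(B)$ is elementary.
\end{proposition}

\begin{proof}
By Lemma~\ref{size} there are finitely many tight diagrams up to isomorphism. By Lemma~\ref{dominate} the greatest of their values is the required maximum. To compute it, list all diagrams satisfying the two conclusions of Lemma~\ref{size}, keep those which fit $B$, and compare their values. This is a search with an elementary bound and an elementary test.
\end{proof}

\subsection{Computing the greatest value}

\begin{definition}
For ordinals $\alpha_1,\dots,\alpha_k$ we put $\rho(\alpha_1,\dots,\alpha_k)=\rho(B)$, where $B$ is the budget $\{(i,\emptyset,\alpha_i):i\in[1,k]\}$ over the empty set.
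\end{definition}

For positive integers $m_i$, let $q(m_1,\dots,m_k)$ be the greatest size of a complete graph with a $k$-coloring of its edges in which every $i$-clique has at most $m_i$ vertices. This is the Ramsey number of $(m_1+1,\dots,m_k+1)$ minus one. For instance $q(m,1,\dots,1)=m$ and $q(2,2)=5$.

\begin{proposition}\label{values}
Let $\omega^{\xi_i}\cdot m_i\le\alpha_i<\omega^{\xi_i}\cdot(m_i+1)$ with $1\le m_i<\omega$. Put $\xi=\xi_1\oplus\dots\oplus\xi_k$ and $q=q(m_1,\dots,m_k)$. Then
\[
\omega^\xi\cdot q\le\rho(\alpha_1,\dots,\alpha_k)<\omega^\xi\cdot(q+1).
\]
If $\alpha_i=\omega^{\xi_i}\cdot m_i$ for all $i$, then $\rho(\alpha_1,\dots,\alpha_k)=\omega^\xi\cdot q$.
\end{proposition}

\begin{proof}
For the lower bound, take a coloring on $q$ vertices as in the definition of $q$, and put $e_i(v)=\xi_i$ for all $v$ and $i$.

For the upper bound, a single vertex is an $i$-clique, so $e_i(v)\le\xi_i$ in every fitting diagram. Hence $w(v)\le\xi$, with equality only if $e_i(v)=\xi_i$ for all $i$. Among the vertices of weight $\xi$ every $i$-clique has size at most $m_i$, so there are at most $q$ such vertices. If $\alpha_i=\omega^{\xi_i}\cdot m_i$ for all $i$, then by Lemma~\ref{size} a tight diagram has no other vertices.
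\end{proof}

The lower terms are obtained by the search of Proposition~\ref{max}. As an example, we check that
\[
\rho(\omega+1,\omega+1)=\omega^2+\omega\cdot2+2 .
\]
Take vertices $t<a<b<x<x'$ with labels $(e_1,e_2)$ equal to $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$, $(0,0)$. Give color $1$ to the cycle $t,b,a,x',x$ and color $2$ to the other edges. This diagram fits and has the stated value.

Conversely, a tight diagram of greatest value has labels in $\{0,1\}^2$ and exactly one vertex $t$ labelled $(1,1)$. A vertex labelled $(1,0)$ must be joined to $t$ by color $2$, and then no color can join two such vertices. So there is just one, $a$. Symmetrically there is just one vertex $b$ labelled $(0,1)$, and $c(t,b)=1$. A vertex labelled $(0,0)$ and joined to $t$ by color $1$ must be joined to $b$ by color $2$, and again no color can join two such vertices. By symmetry at most two vertices are labelled $(0,0)$.

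\section{A bound for the Termination Theorem below $\eps_0$}

We take the natural numbers as states. A \emph{program} consists of a set of initial states and a transition relation $\to$. A \emph{computation} is a sequence $x_0\to x_1\to\cdots$ with $x_0$ initial, and a state is \emph{accessible} if it occurs in a computation. A relation $U$ is a \emph{transition invariant} if $y\,U\,x$ whenever $x$ is accessible and $x\to^+y$. In that case every finite computation belongs to $H(U)$.

\subsection{Finding a bound with the Hardy hierarchy}

All ordinals in this subsection are below $\eps_0$. We follow \cite[Section 3.2]{Sch14}. The fundamental sequences are given, for ordinals in normal form and $\lambda$ a limit, by
\[
(\theta+\omega^{\beta+1})(x)=\theta+\omega^\beta\cdot(x+1),\qquad(\theta+\omega^\lambda)(x)=\theta+\omega^{\lambda(x)} .
\]
The Hardy functions are
\[
h^0(x)=x,\qquad h^{\alpha+1}(x)=h^\alpha(x+1),\qquad h^\lambda(x)=h^{\lambda(x)}(x).
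\]
We put $F_\alpha=h^{\omega^\alpha}$, and we write $F_\alpha^d$ for the $d$-th iterate of $F_\alpha$. Thus $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$. The \emph{norm} $N\alpha$ is the greatest coefficient occurring in the normal form of $\alpha$, with equal terms grouped, or hereditarily in its exponents; $N0=0$. For $\gamma\ge2$, let $\FF_\gamma$ be the class of functions computable on input $x$ in at most $F_\gamma^d(x)$ steps, for some constant $d$. We use the following standard facts \cite{LW,Sch14,Sch16}.

\begin{itemize}
\item[(F1)] Each $h^\alpha$ is monotone, and $h^\alpha(x)>x$ if $\alpha>0$. If $\beta\le\alpha$ and $N\beta\le x$, then $h^\beta(x)\le h^\alpha(x)$.
\item[(F2)] If every exponent of $\theta$ is at least every exponent of $\theta'$, then $h^{\theta+\theta'}=h^\theta\circ h^{\theta'}$.
\item[(F3)] The classes $\FF_\gamma$ increase with $\gamma$, and they are closed under composition and bounded primitive recursion. The class $\FF_2$ consists of the elementary functions, and $\bigcup_{\gamma<\omega}\FF_\gamma$ of the primitive recursive ones. Each function in $\FF_\gamma$ is bounded by some $F_\gamma^d$. The function $F_\gamma$ is in $\FF_\gamma$, and no function in $\FF_\beta$ with $2\le\beta<\gamma$ bounds it.
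\end{itemize}

The next lemma is a variant of the length function theorem for ordinals of \cite{Sch14}. We prove it in the form we need.

\begin{lemma}\label{descent}
Let $\gamma\ge2$, let $\rho$ be an ordinal and let $G\in\FF_\gamma$. There is $g\in\FF_\gamma$ with the following property. Assume $\rho>\delta_0>\dots>\delta_T$, and let $z_0,\dots,z_T$ be natural numbers with
\[
z_{j+1}\le G(z_j)\quad(j<T),\qquad N\delta_j\le G(z_j)\quad(j\le T).
\]
Then $T$ and all the $z_j$ are at most $h^{\omega^\gamma\cdot\rho}(g(z_0))$.
\end{lemma}

\begin{proof}
Choose $d\ge1$ such that $K=F_\gamma^d$ bounds $G$. Since $K(x)\ge F_2(x)\ge2^x$ for $x\ge2$, there is $x_*$ such that $K(x)\ge d(x+1)+N\gamma$ for all $x\ge x_*$. Put $\delta_{-1}=\rho$, and for $-1\le j\le T$ put
\[
\theta_j=\omega^\gamma\cdot d\cdot\delta_j,\qquad y_j=K^{j+3}(z_0+x_*).
\]
We have $z_j\le K^j(z_0)$ and $N\delta_j\le K^{j+1}(z_0)$ for $j\ge0$. In particular $y_T$ bounds $T$ and all the $z_j$.

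Let $-1\le j<T$, and consider $\theta=\theta_{j+1}+\omega^\gamma\cdot d=\omega^\gamma\cdot d\cdot(\delta_{j+1}+1)$. Clearly $\theta\le\theta_j$. Left multiplication by $\omega^\gamma\cdot d$ sends $\omega^a\cdot n$ to $\omega^{\gamma+a}\cdot n$ if $a>0$, and to $\omega^\gamma\cdot dn$ if $a=0$. Moreover $N(\gamma+a)\le N\gamma+Na$. Hence
\[
N\theta\le d\,(N\delta_{j+1}+1)+N\gamma\le K\bigl(K^{j+2}(z_0+x_*)\bigr)=y_j .
\]
By (F2) and (F1),
\[
h^{\theta_{j+1}}(y_{j+1})=h^{\theta}(y_j)\le h^{\theta_j}(y_j).
\]
It follows that $y_T\le h^{\theta_T}(y_T)\le h^{\theta_{-1}}(y_{-1})$. If $n$ is the finite part of $\rho$, then $\theta_{-1}=\omega^\gamma\cdot\rho+\omega^\gamma\cdot(d-1)n$. So by (F2) we may take $g(z)=F_\gamma^{(d-1)n}(K^2(z+x_*))$.
\end{proof}

\subsection{From $H(R_1\cup\dots\cup R_k)$ to diagrams}

Let $R_1,\dots,R_k$ be relations on a set, with $H$-ranks $r_1,\dots,r_k$ of arbitrary heights $\alpha_1,\dots,\alpha_k$. Let $s=\ap{x_1,\dots,x_n}\in H(R_1\cup\dots\cup R_k)$. For $S\subseteq[1,n]$ we write $s|S$ for the subsequence of $s$ at the positions in $S$. We collect the ranks of all homogeneous subsequences of $s$ in a budget over $[1,n]$:
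\[
B(s)=\bigl\{(i,\,S,\,r_i(s|S)) : i\in[1,k],\ S\subseteq[1,n],\ s|S\in H(R_i)\bigr\}.
\]
We define $\Phi(s)=\rho(B(s))$.

\begin{theorem}\label{closure}
The map $\Phi$ is an $H$-rank of height $\rho(\alpha_1,\dots,\alpha_k)$ for $R_1\cup\dots\cup R_k$. If the relations are on $\NN$, all $\alpha_i$ are below $\eps_0$, and the $R_i$ and $r_i$ are in $\FF_\gamma$ with $2\le\gamma<\eps_0$, then $\Phi\in\FF_\gamma$.
\end{theorem}

\begin{proof}
By definition $\Phi(\ap{})=\rho(\alpha_1,\dots,\alpha_k)$. Let $s=\ap{x_1,\dots,x_n}$ and $s*y\in H(R_1\cup\dots\cup R_k)$. By Proposition~\ref{max} there is a diagram $D$ over $[1,n+1]$ which fits $B(s*y)$ and has value $\Phi(s*y)$.

We define a diagram $D'$ over $[1,n]$ by turning the position $n+1$ into a new last vertex $z$. We put $e_i(z)=0$ for all $i$, and $c(z,v)=c(n+1,v)$ for each vertex $v$ of $D$. For $a\in[1,n]$ we let $c(a,z)$ be a color $i$ such that $y\,R_i\,x_a$. Then $|D'|=|D|+1$.

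We claim that $D'$ fits $B(s)$. Let $s|S\in H(R_i)$, and let $A$ be an $i$-clique over $S$ in $D'$. If $z\notin A$, then $\sigma_i(A)\le r_i(s|S)$, because $D$ fits $B(s*y)\supseteq B(s)$. If $z\in A$, then $y\,R_i\,x_a$ for all $a\in S$, and so $(s|S)*y\in H(R_i)$. Moreover $A\setminus\{z\}$ is an $i$-clique over $S\cup\{n+1\}$ in $D$. Therefore
\[
\sigma_i(A)=\sigma_i(A\setminus\{z\})+1\le r_i\bigl((s|S)*y\bigr)+1\le r_i(s|S).
\]
This proves the claim, and hence $\Phi(s)\ge|D'|>\Phi(s*y)$.

Finally, $B(s)$ is computed by evaluating the $R_i$ and the $r_i$ on the entries and the subsequences of $s$. So the last assertion follows from Proposition~\ref{max} and (F3).
\end{proof}

\subsection{Main Theorem}

\begin{definition}
Let $2\le\gamma<\eps_0$ and $\alpha_1,\dots,\alpha_k<\eps_0$.
\begin{enumerate}
\item A program \emph{has level $\gamma$} if there is $t\in\FF_\gamma$ such that $x\to y$ implies $y\le t(x)$. It is \emph{deterministic of level $\gamma$} if $\to$ is the graph of a function in $\FF_\gamma$, restricted to a set decidable in $\FF_\gamma$.
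\item A \emph{$\gamma$-invariant of heights $\alpha_1,\dots,\alpha_k$} is a transition invariant $R_1\cup\dots\cup R_k$ such that each $R_i$ is decidable in $\FF_\gamma$ and has an $H$-rank of height $\alpha_i$ in $\FF_\gamma$.
\end{enumerate}
\end{definition}

Some assumption on the ranks is needed already for height $\omega$. Consider a machine for the Ackermann function which keeps its input and a step counter in its state. Its transitive closure, restricted to the accessible states, is primitive recursive and has height $\omega$, yet its running time has no primitive recursive bound. The proof in \cite{BOS} computes with the heights of the states, so we read its hypothesis as saying that these heights are primitive recursive.

\begin{theorem}\label{main}
Let $2\le\gamma<\eps_0$ and $0<\alpha_1,\dots,\alpha_k<\eps_0$. Put
\[
\rho=\rho(\alpha_1,\dots,\alpha_k),\qquad \xi=\deg\alpha_1\oplus\dots\oplus\deg\alpha_k .
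\]
Assume that $P$ has level $\gamma$ and has a $\gamma$-invariant of heights $\alpha_1,\dots,\alpha_k$. Then:
\begin{enumerate}
\item some function in $\FF_\gamma$ maps the finite computations of $P$ to ordinals below $\rho$, and it decreases at every step;
\item there is $g\in\FF_\gamma$ such that the number of steps and all the states of any computation from $x$ are at most $h^{\omega^\gamma\cdot\rho}(g(x))$, and this bound is in $\FF_{\gamma+\xi}$;
\item if $\alpha_i=\omega^{\xi_i}\cdot m_i$ for all $i$, this bound equals $F_{\gamma+\xi}^{\,q}(g(x))$, where $q=q(m_1,\dots,m_k)$;
\item if $P$ is deterministic of level $\gamma$, then the number of steps and the final state are computed from the initial state by functions in $\FF_{\gamma+\xi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every finite computation is a non-empty sequence in $H(R_1\cup\dots\cup R_k)$. So the map $\Phi$ of Theorem~\ref{closure} proves the first claim.

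Given a computation $x_0\to\dots\to x_T$, let $z_j$ be the code of $\ap{x_0,\dots,x_j}$ and let $\delta_j=\Phi(\ap{x_0,\dots,x_j})$. Since $P$ has level $\gamma$ and $\Phi\in\FF_\gamma$, there is $G\in\FF_\gamma$, independent of the computation, such that $z_{j+1}\le G(z_j)$ and $N\delta_j\le G(z_j)$. Moreover $x_j\le z_j$, and $z_0$ is an elementary function of $x_0$. Lemma~\ref{descent} now gives the bound in the second claim. In particular there are no infinite computations.

By Proposition~\ref{values}, $\deg\rho=\xi$. By (F2), $h^{\omega^\gamma\cdot\rho}$ is the composition of the functions $F_{\gamma+a}$, where $a$ runs through the exponents of $\rho$, with repetitions. So it belongs to $\FF_{\gamma+\xi}$. Under the hypothesis of the third claim $\rho=\omega^\xi\cdot q$, and this composition is $F_{\gamma+\xi}^{\,q}$.

For the last claim, iterate the transition function until a final state appears. Both the number of iterations and the states are bounded in $\FF_{\gamma+\xi}$, so this is a bounded primitive recursion in that class.
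\end{proof}

For $\gamma<\omega$ and $\alpha_1=\dots=\alpha_k=\omega$ the bound is $F_{\gamma+k}(g(x))$, and we recover the main theorem of \cite{BOS}.

\section{Vice versa}

In this section we show that neither the ordinal $\rho$ nor the bound of Theorem~\ref{main} can be lowered. We first realize a single vertex of a diagram. The construction is the classical one behind the natural product \cite{Car}; see also \cite{BG} and \cite[Theorem 1.3]{CD}.

\begin{lemma}\label{digits}
Let $w=e_1\oplus\dots\oplus e_k$. There are maps $\pi_i:\omega^w\to\omega^{e_i}$ such that, whenever $\eta'<\eta<\omega^w$, we have $\pi_i(\eta')<\pi_i(\eta)$ for some $i$. If $w<\eps_0$, these maps are elementary.
\end{lemma}

\begin{proof}
Let $\omega^{a_1}+\dots+\omega^{a_p}$ be the normal form of $w$. Color the places $1,\dots,p$ so that the terms at the places of color $i$ make up the normal form of $e_i$. Put $\mu_j=\omega^{\omega^{a_j}}$. Then $\omega^w=\mu_1\cdots\mu_p$ is the order type of the tuples $(d_1,\dots,d_p)$ with $d_j<\mu_j$, compared at the last place where they differ. In the same way, $\omega^{e_i}$ is the order type of the subtuples at the places of color $i$. Let $\pi_i$ send a tuple to this subtuple. If $\eta'<\eta$, take for $i$ the color of the last place where they differ. For $w<\eps_0$, the digits $d_j$ are obtained by $p$ ordinal divisions, so the $\pi_i$ are elementary.
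\end{proof}

\begin{theorem}\label{cover}
Let $\alpha_1,\dots,\alpha_k$ be any ordinals and let $\rho=\rho(\alpha_1,\dots,\alpha_k)$. The order $<$ on $\rho$ is a union $Q_1\cup\dots\cup Q_k$, where $Q_i$ has an $H$-rank $r_i$ of height $\alpha_i$. If all $\alpha_i$ are below $\eps_0$, the $Q_i$ and the $r_i$ may be taken elementary.

Consequently, $\rho$ is the greatest $H$-height of a union of $k$ relations of $H$-heights at most $\alpha_1,\dots,\alpha_k$.
\end{theorem}

\begin{proof}
Fix a diagram of value $\rho$ which fits $\{(i,\emptyset,\alpha_i):i\in[1,k]\}$. Each $\eta<\rho$ can be written in a unique way as
\[
\eta=\sum_{u<v}\omega^{w(u)}+\eta^\circ,\qquad\eta^\circ<\omega^{w(v)},
\]
for a vertex $v=v(\eta)$, which is non-decreasing in $\eta$. Let $p_i(\eta)=\pi_i(\eta^\circ)<\omega^{e_i(v)}$, using the maps of Lemma~\ref{digits} for the labels of $v$. Define $\eta'\,Q_i\,\eta$ to hold if $\eta'<\eta$ and one of the following holds:
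\begin{itemize}
\item $v(\eta')<v(\eta)$ and $c(v(\eta'),v(\eta))=i$;
\item $v(\eta')=v(\eta)$ and $p_i(\eta')<p_i(\eta)$.
\end{itemize}
By Lemma~\ref{digits} the union of the $Q_i$ is the order $<$.

Put $r_i(\ap{})=\alpha_i$. Let $s\in H(Q_i)$ be non-empty, with last element $\eta$. The vertices of the elements of $s$ form an $i$-clique $C(s)$, whose least element is $v(\eta)$. We define
\[
\tau(s)=\max\bigl\{\sigma_i(A): A\subseteq\{u:u<v(\eta)\},\ A\cup C(s)\text{ is an $i$-clique}\bigr\}
\]
and $r_i(s)=\tau(s)+p_i(\eta)$.

To see that $r_i$ decreases, let $s*\eta'\in H(Q_i)$ and $u=v(\eta')$, and let $A$ attain the maximum in $\tau(s*\eta')$. Then
\[
r_i(s*\eta')=\sigma_i(A)+p_i(\eta')<\sigma_i(A\cup\{u\}).
\]
There are three cases, where $\eta$ denotes the last element of $s$ if there is one.
\begin{itemize}
\item If $s$ is empty, then $\sigma_i(A\cup\{u\})\le\alpha_i$, because the diagram fits.
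\item If $u<v(\eta)$, then $A\cup\{u\}$ is one of the sets in the definition of $\tau(s)$. So $\sigma_i(A\cup\{u\})\le\tau(s)\le r_i(s)$.
\item If $u=v(\eta)$, then $\tau(s*\eta')=\tau(s)$ and $p_i(\eta')<p_i(\eta)$.
\end{itemize}
In each case $r_i(s*\eta')<r_i(s)$. The diagram is a fixed finite object, so below $\eps_0$ all these definitions are elementary.

Finally, any $H$-rank $r$ for the order $<$ on $\rho$ satisfies $r(s*\eta)\ge\eta$, by induction on $\eta$. So this order has $H$-height at least $\rho$. The opposite bound, for all unions, is Theorem~\ref{closure}.
\end{proof}

We can now turn any ranking function into a transition invariant.

\begin{lemma}\label{pullback}
Let $2\le\gamma<\eps_0$ and $\alpha_1,\dots,\alpha_k<\eps_0$. Assume that $f\in\FF_\gamma$ maps the states of $P$ to ordinals below $\rho(\alpha_1,\dots,\alpha_k)$, and that $x\to y$ implies $f(y)<f(x)$. Then $P$ has a $\gamma$-invariant of heights $\alpha_1,\dots,\alpha_k$.
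\end{lemma}

\begin{proof}
With the notation of Theorem~\ref{cover}, let $y\,R_i\,x$ mean $f(y)\,Q_i\,f(x)$. The union of the $R_i$ is a transition invariant, and $\ap{x_1,\dots,x_n}\mapsto r_i(\ap{f(x_1),\dots,f(x_n)})$ is an $H$-rank for $R_i$ in $\FF_\gamma$.
\end{proof}

\begin{theorem}\label{lower}
Let $\gamma$, $\alpha_i$, $\rho$ and $\xi$ be as in Theorem~\ref{main}, with $\xi\ge1$. Let $g\in\FF_\gamma$ satisfy $g(x)\ge x$. There is a deterministic program of level $\gamma$, with a $\gamma$-invariant of heights $\alpha_1,\dots,\alpha_k$ and with the even numbers as initial states, whose computation from $x$ ends in a state at least $h^{\omega^\gamma\cdot\rho}(g(x))$.

If $\xi\ge2$, the number of steps of this program is not bounded by any function in $\FF_\beta$ with $2\le\beta<\gamma+\xi$.
\end{theorem}

\begin{proof}
For $0<\delta\le\rho$ and $y\in\NN$ we define a pair $\nxt(\delta,y)$.
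\begin{itemize}
\item If $\delta=\delta'+1$, then $\nxt(\delta,y)=(\delta',F_\gamma(y))$.
\item If $\delta$ is a limit, let $\theta=(\omega^\gamma\cdot\delta)(y)$, and write $\theta=\omega^\gamma\cdot\delta'+\theta'$ with $\theta'<\omega^\gamma$. Then $\nxt(\delta,y)=(\delta'+1,\,y+N\theta)$.
\end{itemize}
This map is in $\FF_\gamma$. It lowers the first component: in the limit case $\delta'<\delta$, hence $\delta'+1<\delta$. It does not lower the number $h^{\omega^\gamma\cdot\delta}(y)$. In the successor case this number is unchanged by (F2), and in the limit case (F1) gives
\[
h^{\omega^\gamma\cdot\delta}(y)=h^\theta(y)\le h^\theta(y+N\theta)\le h^{\omega^\gamma\cdot(\delta'+1)}(y+N\theta).
\]

Use odd numbers to code the triples $(\delta,y,x)$ with $\delta<\rho$, each code being at least $y$. The transitions are
\[
(\delta,y,x)\to(\nxt(\delta,y),x)\quad\text{for }\delta>0,
\]
and, from an even state $x$,
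\[
x\to\bigl(\nxt(\nxt(\rho,g(x))),\,x\bigr).
\]
The latter is well defined: $\rho$ is infinite, so the first component of $\nxt(\rho,g(x))$ is positive. Let $f(x)$ be this first component if $x$ is even. Let $f(\delta,y,x)=\delta$, and let $f$ be $0$ on all other states. Then $f$ satisfies the hypothesis of Lemma~\ref{pullback}, which provides the invariant. The computation from $x$ ends in a triple $(0,y,x)$, and
\[
y=h^0(y)\ge h^{\omega^\gamma\cdot\rho}(g(x)).
\]

For the last assertion, note that $y\ge F_{\gamma+\xi}(x)$ by (F1) and (F2). On the other hand, the transition function is bounded by some $F_\gamma^d$. So after $T$ steps from $x$ the state is at most $F_\gamma^{dT}(x)\le F_{\gamma+1}(x+dT)$. If $T$ were bounded in $\FF_\beta$ with $\beta<\gamma+\xi$, then $F_{\gamma+\xi}$ would be bounded in $\FF_{\max(\beta,\gamma+1)}$, first on the even numbers and then, by monotonicity, everywhere. For $\xi\ge2$ this contradicts (F3).
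\end{proof}

We say that a deterministic program \emph{computes} $\varphi:\NN\to\NN$ if there are elementary maps $\mathit{in}$ and $\mathit{out}$ such that, for every $n$, the state $\mathit{in}(n)$ is initial and the computation from it ends in a state $z$ with $\mathit{out}(z)=\varphi(n)$.

\begin{theorem}\label{classes}
Let $2\le\gamma<\eps_0$ and $\xi_1,\dots,\xi_k<\eps_0$, and assume $\xi=\xi_1\oplus\dots\oplus\xi_k\ge1$. For $\varphi:\NN\to\NN$ the following are equivalent:
\begin{enumerate}
\item $\varphi$ is computed by a deterministic program of level $\gamma$ which has a $\gamma$-invariant of heights $\alpha_1,\dots,\alpha_k$, for some non-zero $\alpha_i<\omega^{\xi_i+1}$;
\item $\varphi\in\FF_{\gamma+\xi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition implies the second by Theorem~\ref{main}, since $\deg\alpha_i\le\xi_i$.

Conversely, let a machine compute $\varphi(n)$ in at most $F_{\gamma+\xi}^m(n)$ steps, with $m\ge1$. Put $\alpha_1=\omega^{\xi_1}\cdot m$, and $\alpha_i=\omega^{\xi_i}$ for $i>1$. By Proposition~\ref{values}, $\rho=\omega^\xi\cdot m$. Take the program built in the proof of Theorem~\ref{lower}, with $g$ the identity, and put $\mathit{in}(n)=2n$. The computation from $2n$ ends in a triple $(0,y,2n)$ with $y\ge F_{\gamma+\xi}^m(n)$. Let $\mathit{out}(0,y,2n)$ be the output of the machine on $n$ after at most $y$ steps, or $0$ if it has not halted. This map is elementary, and the program computes $\varphi$.
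\end{proof}

In particular, with primitive recursive data, invariants of $H$-heights below $\omega^\omega$ give exactly the primitive recursive functions. By Theorem~\ref{lower}, a single relation of $H$-height $\omega^\omega$ already allows a running time with no primitive recursive bound.

\end{document}
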